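\documentclass[12pt,a4paper]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{Remark}{Remark}
\newcommand{\proof}{\noindent {\bf Proof} \quad}
\newcommand{\eproof}{\hfill$\Box$\medskip}

\title{Double Well Potential Function and Its Two Duals:\\ A Proof from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fang, Gao, Lin, Sheu and Xing proved that dualizing the double well
potential problem twice gives a convex program equivalent to the
original problem restricted by $n$ linear inequalities. They also
described the global minimizers through the first dual. We derive
both results from one identity, which writes the difference between
the potential and the Lagrange function of its dual as a sum of $n+1$
weighted squares. Minimizing this sum gives the convex program, the
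linear inequalities and the equivalence in a single step. Evaluating
it at a primal minimizer gives strong duality and the whole solution
set, by the same argument whether the dual optimum is interior or on
the boundary. No duality theorem is used, and the dual function is
not differentiated in the proofs.
\end{abstract}
{\bf Key Words:} Double well potential, Hidden convexity, Canonical
duality, Dual of the dual, Sum of squares.

\section{Introduction}\label{sec1}
This paper concerns the {\it double well potential problem}
\begin{equation}\label{DWP}
(\mathrm{DWP}):\quad \min_{x\in R^n}\
\frac12\Big(\frac12\|Bx-c\|^2-d\Big)^2+\frac12x^TAx-f^Tx ,
\end{equation}
with data $A=A^T\in R^{n\times n}$, $0\ne B\in R^{m\times n}$,
$c\in R^m$, $d\in R$ and $f\in R^n$. Fang, Gao, Lin, Sheu and Xing
\cite{PartI} were led to it by discretizing a Ginzburg-Landau
functional. They brought it to a diagonal form $(P)$, which has a
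dual $(D)$ in one variable. Their main result
\cite[Proposition 1 and Theorem 2]{PartI} identifies the Lagrangian
dual of $(D)$ as an explicit convex program, equivalent to $(P)$ with
$n$ linear constraints added. Their other theorem
\cite[Theorem 1]{PartI} gives the minimizers of $(P)$ when the
supremum of $(D)$ is approached at the end of its domain.

The proof of the main result in \cite{PartI} has four stages. The
second dual is computed, a reflection argument supplies the linear
constraints, and then each of the two problems is transformed into
the other by a calculation split according to signs. The minimizers
are found by a separate argument, which uses the derivative of the
dual function, the saddle point theorem in the interior case and an
elimination in the boundary case.

The square root substitution and its link with the second dual go
back to Ben-Tal and Teboulle \cite{BT}; see also \cite{FLSX} and the
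survey \cite{Xia}. The shortest treatment of the substitution that we
know for this type of problem is that of Hsia, Sheu and Yuan
\cite[Section 2]{HSY}. It keeps the reflection step and does not
identify the convex program as a dual. Chancelier and De Lara
\cite{CD1,CD2} obtain such programs by minimizing over the fibres of
the squaring map. On the primal side, Xia, Sheu, Fang and Xing
\cite[Theorem 3]{PartII} characterize the global minimizers by
combining the second order necessary condition, a sign lemma and a
sufficiency lemma.

Our aim is to replace these separate arguments by one. We compare the
primal objective with the Lagrange function of $(D)$ {\it before} the
latter is maximized, and find that the difference is a sum of squares
(Proposition \ref{key}). The second dual then comes out already
expressed through the primal objective, so there are no two formulas
to match, and the linear constraints appear as the case of equality.
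The results are essentially those of \cite{PartI}, and the
contribution is the proof. Section \ref{sec2} proves the identity.
Sections \ref{sec3} and \ref{sec4}, which are independent of each
other, deduce the two theorems.

\section{Format setting and a basic identity}\label{sec2}

We first recall how the diagonal form arises. Write $x=Uy+Vz$, where
$[U,V]$ is nonsingular and the columns of $U$ span the null space of
$B$. The terms of (\ref{DWP}) that contain $y$ are
$\frac12y^THy+y^Tb(z)$, with $H=U^TAU$ and $b(z)=U^T(AVz-f)$. The
problem is unbounded below unless $H\succeq0$ and $b(z)$ lies in the
range of $H$ for every $z$. When these conditions hold, the minimum
over $y$ is the quadratic $-\frac12b(z)^TH^+b(z)$, where $H^+$ is the
pseudoinverse. Up to a constant, what remains is a problem
(\ref{DWP}) in $z$ whose matrix $BV$ has independent columns.

We may therefore take $B^TB\succ0$ and choose a nonsingular $Q$ with
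$Q^TB^TBQ$ the identity and $Q^TAQ=Diag(\alpha_1,\ldots,\alpha_n)$.
With $x=Qw$, $\psi=Q^Tf$, $\varphi=Q^TB^Tc$ and $\nu=d-\frac12c^Tc$,
we reach
\[
(P)\qquad P_0=\min_{w\in R^n}\Big\{F(w)=\frac12\Lambda(w)^2
+\sum_{i=1}^n\Big(\frac12\alpha_iw_i^2-\psi_iw_i\Big)\Big\},
\]
where $\Lambda(w)=\sum_{i=1}^n(\frac12w_i^2-\varphi_iw_i)-\nu$. From
now on $\alpha,\psi,\varphi\in R^n$ and $\nu\in R$ are arbitrary. Put
$\sigma_0=\max_i(-\alpha_i)$. The canonical dual in \cite{PartI} is
\[
(D)\qquad \Pi_0^d=\sup_{\sigma>\sigma_0}\Big\{\Pi^d(\sigma)
=-\frac12\sigma^2-\nu\sigma
-\sum_{i=1}^n\frac{(\psi_i+\sigma\varphi_i)^2}{2(\alpha_i+\sigma)}\Big\}.
\]
We use throughout the notation
\[
\tau_i=\psi_i-\alpha_i\varphi_i,\qquad u_i=w_i-\varphi_i,\qquad
\lambda(w)_i=\frac12w_i^2-\varphi_iw_i=\frac12(u_i^2-\varphi_i^2),
\]
in which
\begin{equation}\label{F}
\Lambda(w)=\sum_{i=1}^n\lambda(w)_i-\nu,\qquad
F(w)=\frac12\Lambda(w)^2+\sum_{i=1}^n\big(\alpha_i\lambda(w)_i-\tau_iw_i\big).
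\end{equation}

As in \cite{PartI}, $(D)$ is dualized by treating the denominators as
variables $r_i>0$ and attaching a multiplier $\lambda_i$ to each
equation $\alpha_i+\sigma=r_i$. This equation turns
$\psi_i+\sigma\varphi_i$ into $\tau_i+r_i\varphi_i$, and the Lagrange
function is
\begin{equation}\label{M}
M(\sigma,r,\lambda)=-\frac12\sigma^2-\nu\sigma
-\sum_{i=1}^n\frac{(\tau_i+r_i\varphi_i)^2}{2r_i}
+\sum_{i=1}^n\lambda_i(\alpha_i+\sigma-r_i).
\end{equation}

\begin{pro}\label{key}
For all $w\in R^n$, $\sigma\in R$ and $r_1,\ldots,r_n>0$,
\begin{equation}\label{id}
F(w)-M(\sigma,r,\lambda(w))=\frac12\big(\Lambda(w)-\sigma\big)^2
+\sum_{i=1}^n\frac{(r_iu_i-\tau_i)^2}{2r_i}.
\end{equation}
\end{pro}
\proof Subtract (\ref{M}) from the expression for $F$ in (\ref{F}).
The terms $\alpha_i\lambda(w)_i$ cancel, leaving
\[
\frac12\Lambda(w)^2-\sigma\Lambda(w)+\frac12\sigma^2
+\sum_{i=1}^n\Big[\frac{r_i}{2}w_i^2-(\tau_i+r_i\varphi_i)w_i
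+\frac{(\tau_i+r_i\varphi_i)^2}{2r_i}\Big].
\]
The $i$th bracket is $(r_iw_i-r_i\varphi_i-\tau_i)^2/(2r_i)$.
\eproof

If $\sigma>\sigma_0$ and $r_i=\alpha_i+\sigma$ for all $i$, then
$M(\sigma,r,\lambda)=\Pi^d(\sigma)$. Hence (\ref{id}) contains the
weak duality inequality $\Pi_0^d\le P_0$.

\begin{Remark}
{\em For $r_i=\alpha_i+\sigma$, (\ref{id}) is the familiar completion
of squares behind canonical duality \cite{GS}; compare
\cite[Lemma 3]{PartII}. What we add is that it remains true when the
$r_i$ are independent of $\sigma$, provided that the multiplier is
taken to be $\lambda(w)$. This is why one formula serves both duals.}
\end{Remark}

\section{Global minimizers of the (DWP) problem}\label{sec3}

Let $I=\{i\mid\alpha_i+\sigma_0=0\}$ and
$J=\{1,\ldots,n\}\setminus I$. The last assertion below is
\cite[Theorem 1]{PartI}, together with its converse.

\begin{thm}\label{global}
The minimum in $(P)$ is attained and $P_0=\Pi_0^d$. All maximizing
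sequences of $(D)$ converge to one number $\sigma^*\ge\sigma_0$, and
the global minimizers of $(P)$ are exactly the solutions of
\begin{equation}\label{system}
\Lambda(w)=\sigma^*,\qquad
(\alpha_i+\sigma^*)w_i=\psi_i+\sigma^*\varphi_i,\quad i=1,\ldots,n.
\end{equation}
In particular, if $\Pi^d(\sigma)\to\Pi_0^d$ as $\sigma\to\sigma_0^+$,
they are exactly the solutions of
\begin{equation}\label{boundary}
\begin{gathered}
w_j=\frac{\psi_j+\sigma_0\varphi_j}{\alpha_j+\sigma_0},\quad j\in J,\\
\sum_{i\in I}\Big(\frac12w_i^2-\varphi_iw_i\Big)
=-\sum_{j\in J}\Big(\frac12w_j^2-\varphi_jw_j\Big)+\sigma_0+\nu .
\end{gathered}
\end{equation}
\end{thm}
\proof The polynomial $F$ has leading part $\frac18\|w\|^4$, so it
has a global minimizer. Let $w$ be one, and put $s=\Lambda(w)$.
Adding $t$ to $w_i$ adds $t(u_i+t/2)$ to both $\lambda(w)_i$ and
$\Lambda(w)$. By (\ref{F}), the change in $F$ is
\begin{equation}\label{line}
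t\big[(\alpha_i+s)u_i-\tau_i\big]
+\frac{t^2}{2}\big[\alpha_i+s+(u_i+t/2)^2\big],
\end{equation}
and it is nonnegative for every $t$. So the first bracket is zero.
The second is then nonnegative for $t\ne0$, and by continuity for all
$t$. Taking $t=-2u_i$ gives $\alpha_i+s\ge0$. Thus
\begin{equation}\label{cond}
s=\Lambda(w)\ge\sigma_0,\qquad (\alpha_i+s)u_i=\tau_i,\quad i=1,\ldots,n.
\end{equation}

Now let $w$ be any point satisfying (\ref{cond}). For
$\sigma>\sigma_0$ and $r_i=\alpha_i+\sigma$ we have
$r_iu_i-\tau_i=(\sigma-s)u_i$, so (\ref{id}) reads
\begin{equation}\label{gap}
F(w)-\Pi^d(\sigma)=\frac{(\sigma-s)^2}{2}
\Big(1+\sum_{i=1}^n\frac{u_i^2}{\alpha_i+\sigma}\Big).
\end{equation}
As $\sigma\to s^+$ the right side tends to $0$, because
$\alpha_i+\sigma\ge\sigma-s>0$. Hence $F(w)\le\Pi_0^d\le P_0$, which
shows that $w$ is a global minimizer and that $P_0=\Pi_0^d$. Moreover,
(\ref{gap}) gives $\Pi_0^d-\Pi^d(\sigma)\ge\frac12(\sigma-s)^2$, so
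every maximizing sequence converges to $s$. Therefore $s$ is the same
number $\sigma^*$ for all such $w$, and (\ref{cond}) is equivalent to
(\ref{system}).

Under the last hypothesis, $\sigma^*=\sigma_0$. The equations of
(\ref{system}) with $i\in I$ then do not involve $w$, and they hold
because a minimizer exists. The remaining equations are
(\ref{boundary}).
\eproof

When $\sigma^*>\sigma_0$, (\ref{system}) determines a unique
minimizer. When $\sigma^*=\sigma_0$, (\ref{boundary}) fixes the $w_j$
with $j\in J$ and the value $\rho^2$ of
$\sum_{i\in I}(w_i-\varphi_i)^2$, so the minimizers form a sphere of
radius $\rho\ge0$. In this case the terms of (\ref{gap}) with
$i\in I$ add up to $\frac12\rho^2(\sigma-\sigma_0)$, while the others
vanish to second order at $\sigma_0$. The limiting slope of $\Pi^d$
at $\sigma_0$ is thus $-\frac12\rho^2$. This recovers the observation
in \cite{PartI} that the sphere is a point exactly when that slope is
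zero.

\begin{Remark}
{\em The criterion (\ref{cond}) is \cite[Theorem 3]{PartII}. The
choice $t=-2u_i$ is the classical comparison of points of equal norm,
used for trust regions in \cite{Sor} and for cubic regularization in
\cite{CGT}. The exact expansion (\ref{line}) spares a separate
argument for $u_i=0$. An explicit duality gap formula for the cubic
problem appears in \cite{NP}.}
\end{Remark}

\section{Dual of the dual and its equivalence}\label{sec4}

By definition, the dual of the dual is the problem
\[
(P^{dd})\qquad \inf_{\lambda\in R^n}P^{dd}(\lambda),\qquad
P^{dd}(\lambda)=\sup_{\sigma\in R,\ r>0}M(\sigma,r,\lambda).
\]
Its objective is convex, being a supremum of affine functions of
$\lambda$. Consider the polyhedra
\[
\mathcal K=\Big\{\lambda\ \Big|\ \lambda_i+\frac{\varphi_i^2}{2}\ge0
\mbox{ for all }i\Big\},\qquad
\mathcal C=\{w\mid \tau_i(w_i-\varphi_i)\ge0\mbox{ for all }i\}.
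\]
Since $2\lambda(w)_i+\varphi_i^2=u_i^2$, the map $w\mapsto\lambda(w)$
takes its values in $\mathcal K$. It sends $\mathcal C$ onto
$\mathcal K$, with right inverse
\[
w(\lambda)_i=\varphi_i+\varepsilon_i\sqrt{2\lambda_i+\varphi_i^2},
\]
where $\varepsilon_i=1$ if $\tau_i\ge0$ and $\varepsilon_i=-1$
otherwise. We can now prove the main result, which contains
\cite[Proposition 1 and Theorem 2]{PartI}.

\begin{thm}\label{main}
For every $w\in R^n$,
\begin{equation}\label{defect}
F(w)-P^{dd}(\lambda(w))=\sum_{i=1}^n\big(|\tau_iu_i|-\tau_iu_i\big).
\end{equation}
The function $P^{dd}$ is $+\infty$ outside $\mathcal K$, and on
$\mathcal K$ it is
\begin{equation}\label{Pdd}
P^{dd}(\lambda)=\frac12\Big(\sum_{i=1}^n\lambda_i-\nu\Big)^2
+\sum_{i=1}^n\Big(\alpha_i\lambda_i-\tau_i\varphi_i
-|\tau_i|\sqrt{2\lambda_i+\varphi_i^2}\Big).
\end{equation}
The problem $(P^{dd})$ is equivalent to $\min\{F(w)\mid w\in\mathcal C\}$:
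the maps $\lambda(\cdot):\mathcal C\to\mathcal K$ and
$w(\cdot):\mathcal K\to\mathcal C$ both preserve the objective value.
\end{thm}
\proof Take the infimum of (\ref{id}) over $\sigma\in R$ and $r>0$.
The first square contributes $0$. By the arithmetic-geometric mean
inequality,
\[
\frac{(r_iu_i-\tau_i)^2}{2r_i}
=\frac12\Big(r_iu_i^2+\frac{\tau_i^2}{r_i}\Big)-\tau_iu_i
\]
has infimum $|\tau_iu_i|-\tau_iu_i$. (It is attained at
$r_i=|\tau_i/u_i|$ if $\tau_iu_i\ne0$, and approached as $r_i\to0$ or
$r_i\to\infty$ otherwise.) This proves (\ref{defect}).

The right side of (\ref{defect}) vanishes exactly on $\mathcal C$.
Since $\lambda(w(\lambda))=\lambda$, this is the asserted equivalence.
Inserting (\ref{F}) and $|u_i|=\sqrt{2\lambda(w)_i+\varphi_i^2}$ into
(\ref{defect}) gives (\ref{Pdd}). Finally, if
$\lambda_i+\varphi_i^2/2<0$, then
$M=-(\lambda_i+\varphi_i^2/2)r_i+O(1)\to+\infty$ as $r_i\to\infty$
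with the other variables fixed.
\eproof

The further statements made about this correspondence in \cite{PartI}
follow as well. The right side of (\ref{defect}) is positive off
$\mathcal C$, and $\lambda(\mathcal C)=\mathcal K$. So $(P^{dd})$ has
optimal value $P_0$, and $w$ solves $(P)$ if and only if
$w\in\mathcal C$ and $\lambda(w)$ solves $(P^{dd})$. Also, a point
$\lambda\in\mathcal K$ fixes every $|u_i|$, and membership in
$\mathcal C$ fixes the sign of $u_i$ unless $\tau_i=0$. Thus $\lambda$
has exactly $2^k$ preimages in $\mathcal C$, where $k$ counts the
indices with $\tau_i=0$ and $2\lambda_i+\varphi_i^2>0$. The
correspondence is one-to-one precisely when no $\tau_i$ vanishes.

\section{Numerical examples}\label{sec5}

Two instances with exact solutions show the formulas at work. In both
of them $\varphi=0$ and $\sigma_0=0$.

\bigskip\noindent\textbf{Example 1 (Interior dual optimum)} Take
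$F(w)=\frac12(\frac12w^2-7)^2-4w$. The point $w=4$ satisfies
(\ref{cond}) with $s=1$, so it is the unique minimizer and
$P_0=-\frac{31}{2}$. Formula (\ref{gap}) becomes
\[
\Pi^d(\sigma)=-\frac12\sigma^2-7\sigma-\frac8\sigma
=-\frac{31}{2}-\frac{(\sigma-1)^2}{2}\Big(1+\frac{16}{\sigma}\Big).
\]
Here $P^{dd}(\lambda)=\frac12(\lambda-7)^2-4\sqrt{2\lambda}$, with
minimizer $\lambda=8$. The difference (\ref{defect}) is $0$ for
$w\ge0$. It is $8|w|$ on the half-line $w<0$, which contains the
second well $w=-2-\sqrt2$.

\bigskip\noindent\textbf{Example 2 (Boundary dual optimum)} Take
\[
F(w)=\frac12\Big(\frac12w_1^2+\frac12w_2^2-\frac52\Big)^2+\frac12w_2^2-w_2 .
\]
The points $(\pm2,1)$ satisfy (\ref{cond}) with $s=0$. By
(\ref{boundary}) they are the only minimizers, so $P_0=-\frac12$ and
$\rho=2$. Accordingly,
$\Pi^d(\sigma)=-\frac12\sigma^2-\frac52\sigma-\frac1{2(1+\sigma)}$ has
limit $-\frac12$ and limiting slope $-2$ at $0$. Both minimizers lie
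in $\mathcal C=\{w\mid w_2\ge0\}$ and are sent to the minimizer
$(2,\frac12)$ of
\[
P^{dd}(\lambda)=\frac12\Big(\lambda_1+\lambda_2-\frac52\Big)^2
+\lambda_2-\sqrt{2\lambda_2},\qquad\lambda\ge0 .
\]

\section{Conclusions}

Both theorems of \cite{PartI} follow from the identity (\ref{id}),
with no restriction on the data of $(P)$. Leaving the variables $r_i$
free gives the dual of the dual. Of the four stages in the earlier
proof, only the scalar optimization from the first is still needed:
the reflection argument and the two transformations are replaced by
the case of equality in (\ref{defect}). Setting $r_i=\alpha_i+\sigma$
gives the first dual. Together with the one-variable expansion
(\ref{line}), this yields the zero duality gap, the dual optimum and
all primal minimizers at once, and the boundary case is the value
$\sigma^*=\sigma_0$ in the general formula.

\end{document}
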